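\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition}{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{The Optimal Task Complexity of Crowdsourced PAC Learning\\ under Classification Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many labels are needed to PAC learn from a crowd of workers with classification noise. Let the noise rates be $\eta_1\le\dots\le\eta_n\le 1/2$, where the learner does not know which worker has which rate. For every such crowd, the worst-case number of tasks for learning a class of VC dimension $d$ to error $\epsilon$ with constant confidence is
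\[
\Theta\left(\min_{1\le k\le n}\frac{d/\epsilon+n/k}{(1-2\eta_k)^2}\right),
\]
with universal constants. This improves the bound of Heinecke and Reyzin, removes its dependence on the average noise rate, and drops the assumption that the majority vote is reliable. Our algorithm builds its test questions from a large unlabeled sample. We also give an oracle-efficient algorithm that needs no extra unlabeled data and still improves the earlier bound. It pays one additional term, which we show cannot in general be avoided without doubly exponentially many unlabeled points.
\end{abstract}

\section{Introduction and previous work}

\subsection{Overview}

A learner wants a classifier of error $\epsilon$ from a class of VC dimension $d$, and it buys labels from $n$ workers. Each worker flips the true label at a personal rate $\eta\le 1/2$. We call $1-2\eta$ the worker's \emph{advantage}, write $\gamma_1\ge\dots\ge\gamma_n$ for the sorted advantages, and write $\bar\gamma$ for their mean. The main theorem of Heinecke and Reyzin~\cite{HR} states that
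\begin{equation}\label{eq:HR}
\tilde O\left(\frac{\log^2(n/\delta)}{\gamma_1^2\,\bar\gamma^2}+\frac{(n+d/\epsilon)\log(1/\delta)}{\gamma_1^2}\right)
\end{equation}
tasks suffice for confidence $1-\delta$. It assumes $n=\tilde\Omega(1/\bar\gamma^2)$, so that majority votes can serve as ground truth.

We show that the right quantity, for every crowd, is
\begin{equation}\label{eq:Q}
Q=\min_{1\le k\le n}\frac{d/\epsilon+n/k}{\gamma_k^2}.
\end{equation}
At constant confidence, $O(Q)$ tasks suffice for every class of VC dimension $d$ (Theorem~\ref{thm:main}). For one such class, $\Omega(Q)$ tasks are necessary for every list $\gamma_1,\dots,\gamma_n$, even if the learner is told the list (Theorem~\ref{thm:lower}). Neither bound hides a logarithm.

The algorithm rests on the observation that a worker can be graded on any set of points known to share a label, and that such sets can be found in unlabeled data. The lower bound shows that with fewer than a small multiple of $Q$ tasks, no learner notices if the best $n\epsilon/d$ workers are replaced by coin flips.

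The optimal algorithm is not claimed to be computationally efficient. Its unlabeled sample is polynomial for each fixed class, but can be doubly exponential in $d$. We therefore also give an algorithm with the same resources as that of~\cite{HR}. It recovers~\eqref{eq:HR}, can be polynomially better, and needs no reliable majority (Theorem~\ref{thm:efficient}). Theorem~\ref{thm:pool} shows that a doubly exponential sample is sometimes required to reach $O(Q)$.

\subsection{Previous work}

\paragraph{PAC learning from a crowd.}
The noise model is that of Angluin and Laird~\cite{AL}, with one rate per worker as in Dawid and Skene~\cite{DS}. We know of no earlier improvement of~\eqref{eq:HR} in this model. Garg et al.~\cite{Garg} treat annotators whose individual rates are known or are elicited by an auction. Awasthi et al.~\cite{ABHM} and Zeng and Shen~\cite{ZS} allow adversarial workers, and use trusted labels when those workers form a majority. From~\cite{ABHM} we borrow the idea of spending repeated labels mainly where the current hypothesis appears to be wrong.

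\paragraph{Grading workers without ground truth.}
Workers are commonly graded by their agreement with one another, as in Bonald and Combes~\cite{BC}, or with a trained model, as in Khetan et al.~\cite{KLA}. Our efficient algorithm uses these two ideas.

\paragraph{Active learning.}
Hanneke and Yang~\cite{HY} determine the label complexity of a single noisy source nearly optimally. They discretize the instance space with unlabeled data in order to imitate the repeated queries of K\"a\"ari\"ainen~\cite{Kaa}. We use the same idea, and apply it also to grading workers. Our version of it, Lemma~\ref{lem:block}, is a variant of the low-crossing constructions of Chazelle and Welzl~\cite{CW}. The class in our main lower bound is a standard hard example for active learning.

\paragraph{Searching among many arms.}
Abandoning an arm when a random walk crosses a barrier is a classical rule~\cite{LPXG,CK}. Gong and Sellke~\cite{GS} show that returning one good arm from an infinite pool on a fixed budget takes order $\log(1/\delta)(\log\log(1/\delta))^2$ pulls. We avoid the second factor by returning a mixture of workers. Lower bounds for randomly permuted arms appear in Katz-Samuels and Jamieson~\cite{KJ} and Simchowitz et al.~\cite{SJR}. Like the latter, we swap arms and censor revealing observations. The additional difficulty here is to hide workers of many different qualities at once without losing a factor $\log n$.

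\section{Model and preliminaries}

Let $\C$ be a class of functions $X\to\{-1,+1\}$ of VC dimension $d\ge1$, with the usual measurability assumptions. Let $c\in\C$ be the target and $\D$ a distribution on $X$. The learner draws independent points from $\D$, called \emph{items}. A \emph{task} asks one worker to label one item already drawn. A worker $w$ of advantage $\gamma$ answers $w(x)=c(x)$ with probability $(1+\gamma)/2$, independently over pairs of a worker and an item. Repeating a task repeats the answer, so we assume that no task is repeated.

Separate draws count as separate items. For atomless $\D$ this is exactly the persistent noise of~\cite{HR}, and all our lower bounds use atomless distributions. With atoms some such convention is needed, since otherwise a point mass would yield only $n$ answers in total.

The learner \emph{succeeds} if its output $h$ satisfies $\D(h\ne c)\le\epsilon$. It must succeed with probability at least $1-\delta$ for every target and every ordering of the workers. Its cost is the largest number of tasks it can assign. Throughout, $\epsilon,\delta\in(0,1/3]$, $\gamma_1>0$, and $1/0=\infty$. As in~\cite{HR}, our algorithms receive a few numerical parameters of the crowd. Section~\ref{sec:unknown} removes this input for the main algorithm.

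\begin{definition}[Mixture]
A mixture is a probability distribution on the workers. Its advantage is the expected advantage of a worker drawn from it.
\end{definition}

If each new item goes to a worker drawn independently from a mixture, the labels have classification noise with the mixture's advantage. We use the following standard facts.

\begin{enumerate}
\item[(F1)] For a set family of VC dimension $d$ and $m$ independent points, with probability at least $1-e^{-\ell}$ all empirical frequencies are within $O(\sqrt{(d+\ell)/m})$ of the true probabilities~\cite{LLS}. For fixed $h$, this applies to the sets $\{f\ne h\}$, $f\in\C$.
\item[(F2)] Put $M_0=(d\log(1/\epsilon)+\log(1/\delta))/\epsilon$. Under classification noise of advantage at least $\lambda$, empirical risk minimization (ERM) over $\C$ on $O(M_0/\lambda^2)$ examples succeeds with probability at least $1-\delta$~\cite{MN,BBL}.
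\item[(F3)] The dual VC dimension $d^*$ of $\C$ is less than $2^{d+1}$~\cite{Assouad}. By Sauer's lemma, any $s$ concepts cut $X$ into at most $(s+1)^{d^*}$ cells.
\item[(F4)] The KL divergence of a random sign of mean $u$ from one of mean $v$ is at most $(u-v)^2/(1-v^2)$. We combine this with the chain rule and Pinsker's inequality $\TV\le\sqrt{\KL/2}$.
\end{enumerate}

\subsection{Baseline approaches}

There are two bounds to beat. The first is~\eqref{eq:HR}. The second is $O(M_0/\bar\gamma^2)$, obtained by applying (F2) to the uniform mixture. The first pays to examine every worker, and the second pays for the average noise on every label.

\section{Crowdsourced learning algorithm}

The algorithm has three steps, which we analyze in turn. The first assigns no tasks.

\begin{algorithm}
\caption{Learning from blocks (informal)}
\textbf{Input}: $n$ workers, unlabeled items, and numbers $k,g$ with $0<g\le\gamma_k$\\
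\textbf{Output}: classifier $h\in\C$\\
\nl group items into blocks, each of which very likely carries a single true label\\
\nl grade randomly chosen workers on one block, obtaining a mixture of advantage at least $g/4$\\
\nl query this mixture on the other blocks, repeatedly halving the error of the hypothesis\\
\end{algorithm}

\subsection{Test questions from unlabeled data}

Call a set of items \emph{pure} if the target is constant on it.

\begin{lemma}\label{lem:block}
Let $b\ge1$ be an integer and $\zeta\in(0,1)$. There is a randomized procedure that draws $U=(2b(d^*+1)/\zeta)^{O(d^*+1)}$ items and returns a block of $b$ of them, one of which is designated the leader. The leader has law $\D$, and for every target the block is pure with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
Put $\rho=\zeta/(2b)$ and $s=\lceil 2\log U/\rho\rceil$. Choose $U$ to be a multiple of $b$ with $(s+1)^{d^*}\le\rho U$; the stated size suffices. Fix the $U$ items, and let $\mu$ be any distribution on the finitely many labelings that $\C$ induces on them.

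Call two items \emph{far} if a labeling drawn from $\mu$ separates them with probability more than $\rho$. A far pair is separated by none of $s$ independent labelings with probability at most $e^{-\rho s}\le U^{-2}$. Hence some $s$ labelings separate all far pairs. Cut each of their cells into blocks of size $b$, and group the leftovers into blocks arbitrarily. By (F3), there are at most $b(s+1)^{d^*}\le\zeta U/2$ leftovers. A block inside a cell contains no far pair, so it is impure with $\mu$-probability at most $b\rho=\zeta/2$.

Thus for every $\mu$ some partition has expected fraction of impure blocks at most $\zeta$. By the minimax theorem, one distribution on partitions has this property for every labeling. Draw a partition from it. Independently choose a uniformly random item as the leader, and return its block.
\end{proof}

\subsection{Identifying a good mixture of workers}

A \emph{candidate} is a worker together with a test. Each run of the test costs one task and returns a sign $Y$. Given the candidate, these signs are independent with a common mean, and we require this mean to be at most the worker's advantage. Suppose that we can draw independent, identically distributed candidates.

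For $p,g\in(0,1]$, the procedure $\mathtt{Select}(p,g,\delta)$ sets
\[
R=\lceil(2/p)\log(1/\delta)\rceil,\qquad N=\lceil 50R/g^2\rceil .
\]
It tests one candidate until the sum of $Y-g/2$ over that candidate's tests is at most $-1/g$. It then dismisses the candidate and draws another. It \emph{rejects} as soon as $R$ candidates have been dismissed. Otherwise it \emph{accepts} after $N$ tests in total, and returns the mixture that weights each worker by its share of those tests.

\begin{lemma}\label{lem:select}
The procedure $\mathtt{Select}(p,g,\delta)$ has the following properties.
\begin{enumerate}
\item[(i)] With probability at most $\delta$, it accepts and returns a mixture of advantage less than $g/4$.
\item[(ii)] If a random candidate has test mean at least $g$ with probability at least $p$, then it rejects with probability at most $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
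(i) Each candidate's sum is at least $-1/g-3/2\ge-5/(2g)$. On acceptance, therefore,
\[
\sum_{t\le N}Y_t\ge \frac{gN}{2}-\frac{5R}{2g}\ge\frac{9gN}{20}.
\]
If the mixture has advantage less than $g/4$, the conditional means of the $Y_t$ sum to less than $gN/4$. By the Azuma--Hoeffding inequality, an excess of $gN/5$ has probability at most $e^{-g^2N/50}\le e^{-R}\le\delta$.

(ii) If the test mean is at least $g$, Hoeffding's lemma gives $\E e^{-g(Y-g/2)}\le1$. By the maximal inequality for nonnegative supermartingales, such a candidate would be dismissed with probability at most $1/e$ even if tested forever. So the first $R$ candidates are all dismissed with probability at most $(1-p/2)^R\le\delta$.
\end{proof}

\subsection{Learning from repeated noisy labels}

A pure block supplies many independent noisy labels of its leader. The next lemma uses this to avoid the factor $\log(1/\epsilon)$ in (F2).

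\begin{lemma}\label{lem:learn}
Let $\mu$ be uniform on a known finite list $V$ of points. Suppose that each query at $x\in V$ independently returns $c(x)$ with a fixed probability at least $(1+\lambda)/2$, and $-c(x)$ otherwise. Then
\[
O\left(\frac{d+\log(1/\delta)}{\epsilon\lambda^2}\right)
\]
queries suffice to find, with probability at least $1-\delta$, some $h\in\C$ with $\mu(h\ne c)\le\epsilon$.
\end{lemma}

\begin{proof}
A \emph{vote} at $x$ is the majority of $O(1/\lambda^2)$ queries, enough to make it wrong with probability at most $1/9$. We describe a round that starts with $\mu(h\ne c)\le r\le1$ and halves this bound, except with probability $4e^{-\ell}$, where $\ell\ge1$. Write $E_f=\{x\in V: f(x)\ne h(x)\}$.

\emph{The round.} Draw $m=\lceil C(d+\ell)/r\rceil$ points from $\mu$, where $C$ is a large constant. At each point $x$ run a walk from $0$ that moves up when a new vote disagrees with $h(x)$, and down otherwise. Stop at $-1$ or at $L=\lceil\log_8(8/r)\rceil$, and \emph{mark} the point in the latter case. Let $\hat\nu(E)$ be the number of marked points in $E$, divided by $m$. Return an $f\in\C$ that maximizes $\hat\nu(E_f)-\mu(E_f)/2$.

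\emph{Correctness.} The wrong votes in a walk ever outnumber the right votes by $j$ with probability at most $8^{-j}$. So the marking probability $\alpha(x)$ is at least $7/8$ on $E_c$ and at most $r/8$ elsewhere. Put $\nu(E)=\int_E\alpha\,d\mu$ and $\Phi(f)=\nu(E_f)-\mu(E_f)/2$. Then $\nu(V)\le2r$ and
\[
\Phi(c)-\Phi(f)=\int_{E_c\setminus E_f}(\alpha-\tfrac12)\,d\mu+\int_{E_f\setminus E_c}(\tfrac12-\alpha)\,d\mu\ \ge\ \tfrac38\,\mu(f\ne c).
\]
By Bernstein's inequality, the number of marked points is $m\nu(V)\pm O(\sqrt{mr\ell})=O(mr)$, except with probability $e^{-\ell}$. Given their number, they are independent with law $\nu/\nu(V)$. By (F1), except with a further probability $e^{-\ell}$,
\[
\sup_{f\in\C}|\hat\nu(E_f)-\nu(E_f)|=O\bigl(\sqrt{r(d+\ell)/m}\bigr)\le r/16 .
\]
The returned $f$ then has $\Phi(c)-\Phi(f)\le r/8$, and so $\mu(f\ne c)\le r/2$.

\emph{Cost.} At most $2mr$ sampled points lie in $E_c$, except with probability $e^{-mr/3}\le e^{-\ell}$. Within a walk, the right votes exceed the wrong votes by at most $L$ on $E_c$, and by at most $1$ elsewhere. Since $rL\le2$, the total excess never passes $m+2mrL\le5m$. But $10m$ votes have expected excess more than $7m$, so their excess is at most $5m$ with probability at most $e^{-m/5}\le e^{-\ell}$. We may therefore abort the round after $10m$ votes.

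Finally, let $T=\lceil\log_2(1/\epsilon)\rceil$. Start with any $h\in\C$, and run rounds $j=T,\dots,1$ with $r_j=2^{j-T}$ and $\ell_j=\log(4/\delta)+j$. The failure probabilities sum to less than $\delta$. The number of votes is $O(\sum_j2^{T-j}(d+\ell_j))=O((d+\log(1/\delta))/\epsilon)$.
\end{proof}

\subsection{Total task complexity}

\begin{theorem}\label{thm:main}
Given $k$ and $g$ with $0<g\le\gamma_k$, the class $\C$ can be PAC learned with
\[
O\left(\frac1{g^2}\left(\frac{d+\log(1/\delta)}{\epsilon}+\frac nk\log\frac1\delta\right)\right)
\]
tasks and $\bigl(nd(d^*+1)/(\epsilon\delta g)\bigr)^{O(d^*+1)}$ items. In particular, $O(Q)$ tasks suffice for constant $\delta$.
\end{theorem}

\begin{proof}
Let $b$ be a sufficiently large integer of the order of the stated task bound, and let $m=O((d+\log(1/\delta))/\epsilon^2)$. Apply Lemma~\ref{lem:block} independently $m+1$ times, with $\zeta=\delta/(6(m+1))$. All the blocks are pure, except with probability $\delta/6$. Let $V$ list the leaders of the last $m$ blocks, and let $\mu$ be uniform on $V$. By (F1), except with probability $\delta/6$,
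\begin{equation}\label{eq:transfer}
\D(f\ne c)\le\mu(f\ne c)+\epsilon/2\qquad\text{for all }f\in\C.
\end{equation}
Fix blocks with both properties. The workers' noise is independent of this choice.

For each $\sigma\in\{-1,+1\}$, run $\mathtt{Select}(k/n,g,\delta/6)$. A candidate is a uniformly random worker $w$, and the test returns $\sigma w(x)$ for an unused item $x$ of the first block. The test mean is the worker's advantage if $\sigma$ is the label of that block, and its negative otherwise. By Lemma~\ref{lem:select}, except with probability $3\delta/6$, some run accepts and every accepting run returns a mixture of advantage at least $g/4$. Keep one such mixture. This step costs $O(n\log(1/\delta)/(kg^2))$ tasks.

Now apply Lemma~\ref{lem:learn} with $\lambda=g/4$, error $\epsilon/2$ and failure probability $\delta/6$. To answer a query at a leader, give an unused item of its block to a worker drawn from the mixture. No block runs out, since $b$ bounds the total number of tasks. By~\eqref{eq:transfer}, the output has error at most $\epsilon$. The failure probabilities sum to $\delta$.
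\end{proof}

\subsection{A matching lower bound for every crowd}

Fix the target, the items and the learner's coins, and record each answer as $+1$ if it is correct and $-1$ if not. The learner becomes a bandit strategy, in which the arms are the workers and their means are the advantages. We prove two lemmas in this language. Distances between laws refer to the observed signs.

\begin{lemma}\label{lem:null}
Let $s$ arms have means $\gamma_1,\dots,\gamma_s$ in uniformly random order, where $a\gamma_a^2\le A$ for all $a$. For a strategy that makes at most $b$ pulls, let $P$ be the law of its observations, and let $P^0$ be their law when all means are zero. Then $\TV(P,P^0)=O(\sqrt{bA/s})$.
\end{lemma}

\begin{proof}
We may assume that the strategy is deterministic and makes exactly $b$ pulls, and that $u:=bA/s\le1$. Let arm $i$ have mean $\gamma_{\pi(i)}$. Let $N_i(t)$ and $S_i(t)$ be the number and the sum of its outcomes through time $t$, and put
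\[
Z_i(t)=\max\Bigl\{N_i(t),\ \max_{t'<t}S_i(t')^2\Bigr\}.
\]
This is nondecreasing in $t$ and is determined before the outcome $Y_t$ is seen. Define a third law $\tilde P$ as follows. A pull of arm $i$ at time $t$ is \emph{muted}, and has mean zero, if $\gamma_{\pi(i)}^2Z_i(t)>1/4$. Other pulls are unchanged. The two processes agree until the first muted pull, so $\TV(P,\tilde P)\le\tilde P(\text{some pull is muted})$.

\emph{The posterior stays nearly uniform.} Under $\tilde P$, the probability of $Y_1,\dots,Y_t$ given $\pi$ is $2^{-t}\prod_iL_{i,\pi(i)}$. Here $L_{i,a}$ is the product of $1+\gamma_aY_{t'}$ over the pulls $t'\le t$ of arm $i$ with $\gamma_a^2Z_i(t')\le1/4$. These pulls form an initial segment of the arm's pulls. If the segment is nonempty, with length $N$ and sum $S$, then
\[
N\gamma_a^2\le\tfrac14,\qquad \gamma_a\le\tfrac12,\qquad \gamma_a|S|\le\tfrac12+\gamma_a\le1 .
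\]
Since $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$, we always have $e^{-5/4}\le L_{i,a}\le e$. Exchanging the ranks of two arms therefore changes the likelihood by a factor at most $K=e^{9/2}$. So rank $a$ is at most $K$ times as likely to belong to one arm as to any other, and
\begin{equation}\label{eq:post}
\tilde P(\pi(i)=a\mid Y_1,\dots,Y_t)\le K/s\qquad\text{for all }i,a,t.
\end{equation}

\emph{Comparing $\tilde P$ with $P^0$.} By~\eqref{eq:post}, the mean of each outcome given the earlier ones lies between $0$ and $(K/s)\sum_a\gamma_a\le2K\sqrt{A/s}$. By (F4), $\KL(\tilde P\|P^0)\le4K^2u$, and hence $\TV(\tilde P,P^0)\le K\sqrt{2u}$.

\emph{Muting is rare.} At most $4AZ_i(b)$ ranks $a$ satisfy $\gamma_a^2Z_i(b)>1/4$. By~\eqref{eq:post}, the probability under $\tilde P$ that some pull was muted, given all the observations, is at most
\[
\varphi=\min\Bigl\{1,\ \frac{4KA}{s}\sum_iZ_i(b)\Bigr\}.
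\]
Under $P^0$, each $S_i$ is a martingale with $\E^0S_i(b)^2=\E^0N_i(b)$. Doob's $L^2$ inequality gives $\E^0\sum_iZ_i(b)\le5b$. Thus
\[
\tilde\E\varphi\le\E^0\varphi+\TV(\tilde P,P^0)\le20Ku+K\sqrt{2u}.
\]
The triangle inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:hide}
There is a universal $\kappa>0$ with the following property. Let $n$ arms have means $\gamma_1\ge\dots\ge\gamma_n$ in uniformly random order. Let $1\le s\le n/2$, and suppose that $a\gamma_a^2\le A$ for $a\le s$. For any strategy with at most $B\le\kappa n/A$ pulls, replacing $\gamma_1,\dots,\gamma_s$ by zero changes the law of the observations by at most $1/6$ in total variation.
\end{lemma}

\begin{proof}
Let $P$ and $P^0$ be the original and the modified laws. Let $H$ be the set of arms of rank at most $s$ in the random order $\pi$, and write $T_G$ for the number of pulls in a set $G$. Put $b=us/A$, where $u\le1/4$ is a small constant.

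We first bound $P^0(T_H>b)$. Choose a uniformly random $s$-set $H'$ disjoint from $H$, and form $\pi'$ by exchanging ranks along a uniformly random bijection between $H$ and $H'$. The pairs $(\pi,\pi')$ and $(\pi',\pi)$ have the same law. Stop the strategy just before a pull that would make $T_H>b$ or $T_{H'}>b$, and let $F$ be the event that it is stopped on account of $H$. Consider the modified means in the two orders.
\begin{itemize}
\item In the order $\pi$, the full run is independent of $H'$ given $\pi$. Markov's inequality gives $\Pr(T_{H'}>b)\le Bs/((n-s)b)\le2\kappa/u$.
\item In the order $\pi'$, the same argument gives $\Pr(F)\le\Pr(T_H>b)\le2\kappa/u$.
\item The stopped runs in the two orders differ in law only through at most $2\lfloor b\rfloor$ pulls. If $b<1$, their laws are equal. Otherwise all modified means lie in $[0,\sqrt{A/s}]$, and $A/s\le u\le1/4$. By (F4), the divergence is at most $2b\cdot\frac43A/s=8u/3$, so the distance is at most $2\sqrt u$.
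\end{itemize}
Since $\{T_H>b\}\subseteq F\cup\{T_{H'}>b\}$, we get $P^0(T_H>b)\le4\kappa/u+2\sqrt u$.

Now condition on $H$, and on the ranks and outcome sequences of the other arms. The ranks within $H$ remain uniformly random. Apply Lemma~\ref{lem:null} to the strategy stopped just before $T_H$ exceeds $b$. For every event $E$ determined by the observations, this gives
\[
P^0(E)\le P^0(T_H>b)+P^0(E,\,T_H\le b)\le 4\kappa/u+P(E)+O(\sqrt u).
\]
Choose $u$ small, and then $\kappa$ small.
\end{proof}

Let $X=[d]\times\{1,2,\dots\}\times[0,1]$, and call $\{(r,j)\}\times[0,1]$ \emph{cell} $j$ of \emph{row} $r$. For $v\in\{0,1,2,\dots\}^d$, let $c_v$ be positive exactly on the cells $(r,v_r)$, so that $v_r=0$ makes row $r$ entirely negative. These concepts form a class $\C_d$. It shatters one point from each row and no two points of the same row, so its VC dimension is $d$.

\begin{theorem}\label{thm:lower}
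Let $\epsilon\le1/100$. For every list $\gamma_1\ge\dots\ge\gamma_n$, PAC learning $\C_d$ requires $\Omega(Q)$ tasks, even if the learner knows the list and $\D$ and has unlimited items. If $\gamma_1\le1/2$ and $\delta\le1/8$, it also requires
\[
\Omega\left(\left(\frac1{\epsilon\gamma_1^2}+\frac n{\sum_a\gamma_a^2}\right)\log\frac1\delta\right)
\]
tasks.
\end{theorem}

\begin{proof}
Let the learner use at most $B$ tasks. Put $M=d/\epsilon$ and $s=\lfloor n/M\rfloor$. By~\eqref{eq:Q}, $\gamma_a^2\le(M+n/a)/Q$ for all $a$. Hence
\[
a\gamma_a^2\le 2n/Q\quad(a\le s),\qquad\qquad \gamma_a^2\le\theta^2:=2M/Q\quad(a>s).
\]
We may assume that $B\le\kappa Q/2$. Order the workers at random, and replace the best $s$ advantages by zero. By Lemma~\ref{lem:hide} (or trivially, if $s=0$), the learner still succeeds with probability at least $1/2$ on each target. All advantages are now at most $\theta$.

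Let $m=\lfloor1/(10\epsilon)\rfloor\ge10$. Let $\D$ be uniform on the first $m$ cells of all the rows, and draw $v$ uniformly from $[m]^d$. Let $\hat v_r\in[m]$ be a cell of row $r$ in which the output has the most positive mass. A row with $\hat v_r\ne v_r$ contributes error at least $1/(dm)$, so a successful output has at most $d/10$ such rows. For a uniformly random row $r$, therefore, $\Pr(\hat v_r=v_r)\ge0.45$. Abort the learner before it exceeds $10B/d$ tasks in row $r$. This happens with probability at most $0.1$, so it still finds $v_r$ with probability at least $0.35$.

Compare this with the same run on the target in which $v_r$ is replaced by $0$. That run is independent of $v_r$. It finds $v_r$ with probability at most $1/m\le0.1$, and it assigns at most $t=10B/(dm)$ tasks to cell $(r,v_r)$ in expectation. If $\theta\le1/2$, each such task contributes divergence at most $16\theta^2/3$, so the two experiments are at distance at most $2\theta\sqrt t$. If $\theta>1/2$, their distance is at most $\min\{1,t\}\le2\theta\sqrt t$, because they agree until that cell is queried. Thus $2\theta\sqrt t\ge1/4$, and $B\ge dm/(640\theta^2)=\Omega(Q)$.

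For the second bound, let $\D$ be uniform on $m=\lfloor1/(3\epsilon)\rfloor$ cells of one row. This gives $m+1$ distinct targets, and no output succeeds on two of them. Recall that $P(E)\ge1/2$ and $P'(E)\le\delta$ imply $\KL(P\|P')\ge\frac12\log\frac1{4\delta}$. We apply this twice. Under the all-negative target, some cell receives at most $B/m$ tasks in expectation, and making that cell positive gives divergence at most $16\gamma_1^2B/(3m)$. If instead all workers guess, the learner fails on some target with probability at least $1/2$. The divergence of that experiment from the true crowd, averaged over orderings, is at most $\frac43B\sum_a\gamma_a^2/n$.
\end{proof}

\subsection{Comparison to the baselines}

Theorems~\ref{thm:main} and~\ref{thm:lower} match for every crowd at constant confidence. When $k$ workers share an advantage at most $1/2$ and the others guess, they also match in $\delta$.

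Already at $k=1$, Theorem~\ref{thm:main} removes the first term of~\eqref{eq:HR}, its hidden logarithms, and the assumption $n=\tilde\Omega(1/\bar\gamma^2)$. Suppose, for example, that one worker has advantage $1/2$ and the others guess. Then the algorithm of~\cite{HR} does not apply, and the uniform mixture gives $\tilde O(n^2d/\epsilon)$, whereas $Q=\Theta(n+d/\epsilon)$.

The choice of $k$ gives a gain even when majority votes are reliable. Suppose that $n^{3/4}$ workers have advantage $1/2$, the others guess, and $d/\epsilon=\sqrt n$. Both baseline bounds are then $\tilde\Theta(n)$, whereas $Q=\Theta(\sqrt n)$. These comparisons concern the total number of tasks; we do not address the per-worker load, which is also studied in~\cite{HR}.

\section{Variants and extensions}

\subsection{Unknown noise rates}\label{sec:unknown}

Lemma~\ref{lem:select}(i) holds whether or not the guesses $k$ and $g$ are valid, so we can search over them.

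\begin{corollary}[to Theorem~\ref{thm:main}]
There is an algorithm that receives no information about the advantages and, with probability at least $1-\delta$, succeeds after $O\bigl(Q\log(2n)\log(\log(nQ)/\delta)\bigr)$ tasks.
\end{corollary}

\begin{proof}
For $t=1,2,\dots$ and each power of two $k\le n$, put
\[
\delta_t=\frac{\delta}{16t^2\log_2(2n)},\qquad g^2=2^{-t}\left(\frac{d+\log(1/\delta)}\epsilon+\frac nk\log\frac1{\delta_t}\right).
\]
If $g\le1$, draw a new block with $\zeta=\delta_t$ and run $\mathtt{Select}(k/n,g,\delta_t)$ on it with both signs. This trial costs $O(2^t)$ tasks, and its guarantees fail with probability at most $4\delta_t$. Over all trials these probabilities sum to at most $\delta/2$. At the first acceptance, run the learning step on new blocks with total failure probability $\delta/2$, at cost $O(2^t)$.

Acceptance occurs at the latest when $g\le\gamma_k$. Rounding the minimizer in~\eqref{eq:Q} down to a power of two shows that this happens once $2^t\ge2Q\log(1/\delta_t)$. The total cost through stage $t$ is $O(2^t\log(2n))$.
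\end{proof}

\subsection{Efficient learning without extra unlabeled data}

In this section every item drawn is labeled, and the running time is polynomial given an ERM oracle for $\C$. These are the resources used in~\cite{HR}. Let $\beta=\bar\gamma-\gamma_1/n$, and recall $M_0$ from (F2).

\begin{theorem}\label{thm:efficient}
For any $j,k\in[n]$, and given the parameters that appear in the bound, $\C$ can be PAC learned with these resources using either of the following numbers of tasks:
\begin{enumerate}
\item[(a)] $\displaystyle O\left(\frac{M_0+(R+\beta^{-2})\log(R/\delta)}{\gamma_k^2}\right)$, where $R=\min\{n,\lceil(n/k)\log(3/\delta)\rceil\}$;
\item[(b)] $\displaystyle O\left(\frac{M_0+(n/k)\log(1/\delta)}{\gamma_k^2}+\frac{nd\log(1/\delta)}{j\gamma_j^2}\right)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (F2), it suffices to find a mixture of advantage $\Omega(\gamma_k)$, except with probability $5\delta/6$. In the analysis, $w_i$ denotes the worker of rank $i$.

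(a) Shortlist $R$ distinct workers at random. Except with probability $\delta/3$, one of them is among the best $k$. Put $\Gamma=\sum_i\gamma_i$ and $b=\min\{n,\lceil\beta^{-2}\rceil\}$. Give each new item $x$ to the shortlist and to a new uniformly random panel $S$ of $b$ workers. For each shortlisted $i$, compute
\[
Y_i=\frac nb\,w_i(x)\sum_{l\in S\setminus\{i\}}w_l(x).
\]
Its mean is $s_i=\gamma_i(\Gamma-\gamma_i)$. Since $\Gamma\le1+n\beta$ and $b\le2\beta^{-2}$, we have $\E Y_i^2\le n^2/b+\Gamma^2\le7n^2/b$. Median-of-means estimates from $O(\log(R/\delta)/(b\beta^2\gamma_k^2))$ items are therefore all accurate to within $\gamma_kn\beta/4$, except with probability $\delta/3$. Each item costs at most $\min\{n,b+R\}$ tasks. Either $b=n$ or $b\beta^2\ge1$, and in both cases the cost is within the stated bound.

Return the uniform mixture on the four workers with the highest estimates, or on the whole shortlist if $R<4$. Let $i\le k$ be shortlisted. If $i$ is chosen, the mixture has advantage at least $\gamma_k/4$. Suppose it is not. Since $\Gamma-\gamma_i\ge n\beta$, the estimation errors are at most $s_i/4$. Each of the four chosen workers $l$ thus satisfies
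\[
\gamma_l\Gamma\ge s_l\ge \gamma_i(\Gamma-\gamma_i)/2 .
\]
Their advantages sum to at most $\Gamma-\gamma_i$, so adding the four inequalities gives $\Gamma\ge2\gamma_i$. The same inequalities then give $\gamma_l\ge\gamma_i/4\ge\gamma_k/4$.

(b) Form a candidate by choosing a uniformly random worker $w$ and computing an ERM hypothesis $h$ from $O(d/\gamma_j^2)$ new items labeled by $w$. The test returns $h(x)w(x)$ on a new item. Its mean is the advantage of $w$ times $1-2\D(h\ne c)$. By (F2), this is at least $\gamma_j/2$ with probability at least $j/(2n)$. So $\mathtt{Select}(j/(2n),\gamma_j/2,\delta/6)$ yields a mixture of advantage at least $\gamma_j/8$. Including the training of the candidates, it costs $O(nd\log(1/\delta)/(j\gamma_j^2))$ tasks.

With $O((d+\log(1/\delta))/\gamma_j^2)$ labels from this mixture, ERM gives $h_0$ of error at most $1/4$, except with probability $\delta/6$. Now run $\mathtt{Select}(k/n,\gamma_k/2,\delta/6)$ on uniformly random workers, with the test $h_0(x)w(x)$. It yields a mixture of advantage at least $\gamma_k/8$. There are five failure events in all, each of probability at most $\delta/6$.
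\end{proof}

In the regime of~\cite{HR} we have $n\bar\gamma^2\ge4$, hence $n\bar\gamma\ge2$ and $\beta\ge\bar\gamma/2$. Part (a) with $k=1$ then implies~\eqref{eq:HR}. In the example with $n^{3/4}$ skilled workers, part (a) gives $\tilde O(\sqrt n)$. Part (b) applies to every crowd.

\subsection{The cost of limited unlabeled data}

The extra terms in Theorem~\ref{thm:efficient} are necessary when one expert is hidden in an otherwise uniform crowd. The proof compares a random class with the class of all functions, by a concentration argument of the kind used for soft covering by Cuff~\cite{Cuff}.

\begin{theorem}\label{thm:pool}
Let $n\ge2$, and let $d$ exceed a universal constant. Suppose that one worker has advantage $g\le1/2$ and all others have advantage $g_0\le g$. Put
\[
J=\min\left\{\frac{nd}{g^2},\ \frac d{g_0^2},\ \frac1{g^2g_0^2}\right\}.
\]
If $J\log(nU)\le2^{d/3}$, there is a class of VC dimension at most $d$ for which every learner that draws at most $U$ items needs $\Omega(J)$ tasks, already for $\epsilon=1/5$ and $\delta=1/3$.
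\end{theorem}

\begin{proof}
Let $B=\lfloor\kappa J\rfloor$ for a small constant $\kappa$, and put $G=100U^22^d$ and $K=2^{d/4}$. Let $\D$ be uniform on $[G]\times[0,1]$. Concepts will depend only on the first coordinate, called the \emph{site}. A \emph{transcript} $\tau$ is a list of at most $B$ triples $(i_t,z_t,y_t)$, each giving a worker, a site and an answer. If worker $e$ is the expert, let $a_t$ be the advantage of $i_t$, and for $f:[G]\to\{-1,+1\}$ put
\[
L_{e,f}(\tau)=\prod_t\bigl(1+a_tf(z_t)y_t\bigr).
\]

\emph{The class.} Let $\C$ consist of $2^d$ independent uniformly random functions on $[G]$, so that its VC dimension is at most $d$. With positive probability both of the following hold.
\begin{enumerate}
\item[(i)] Any two of the functions differ on more than $2G/5$ sites.
\item[(ii)] For all $e$ and $\tau$, the average of $L_{e,f}(\tau)\mathbf 1[L_{e,f}(\tau)\le K]$ over $f\in\C$ is at least its average over all functions, minus $1/100$.
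\end{enumerate}
Indeed, by Hoeffding's inequality, (i) fails with probability at most $4^de^{-G/50}$. Likewise (ii) fails for a given pair $(e,\tau)$ with probability $\exp(-\Omega(2^{d/2}))$, and there are at most $n(2nG+1)^B=\exp(O(d2^{d/3}))$ pairs. Fix such a class.

\emph{Passing to independent labels.} Take a learner with at most $B$ tasks, and choose $e$ and $c\in\C$ uniformly. The $U$ items have distinct sites, except with probability $1/100$. Fix such items and the learner's coins. The learner is now a decision tree, which reaches the leaf $\tau$ with probability $2^{-|\tau|}L_{e,c}(\tau)$, and $\sum_\tau2^{-|\tau|}=1$. By (i), each leaf succeeds for at most one $c$. So the probability that the learner succeeds and $L_{e,c}\le K$ is at most $K2^{-d}$. By (ii),
\[
\Pr(L_{e,c}>K)\le\Pr(L_{e,f}>K)+1/100,
\]
where on the right the same tree is run with a uniformly random function $f$ as the target. In this experiment the labels of the items are independent fair signs.

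\emph{The expert receives few tasks.} Let $P_e^a$ be the law of the transcript in this experiment when worker $e$ has advantage $a\le g$ and the others have $g_0$. Let $m_x$ be the current posterior mean of $f(x)$, computed from the answers of the workers other than $e$. An answer $y$ of advantage $a'\le1/2$ changes a posterior mean $m$ to $(m+a'y)/(1+a'ym)$, and so moves it by at most $2a'$. Under $P_e^0$ each $m_x$ is a martingale starting at zero, and each task moves at most one of them. Hence $\E\sum_xm_x^2\le4g_0^2B$, even if each $m_x$ is read at its own stopping time.

An answer of $e$ on $x$ has conditional mean $0$ under $P_e^0$ and $am_x$ under $P_e^a$. For any other answer the two conditional means differ by at most $2ag_0$. Since $e$ labels each item at most once, (F4) gives
\[
\KL(P_e^0\|P_e^a)\le\tfrac43\bigl(4a^2g_0^2B+4a^2g_0^2B\bigr)\le\tfrac{32}3\kappa .
\]
Taking $a=g$ and $a=g_0$, we get $\TV(P_e^g,P_e^{g_0})\le5\sqrt\kappa$. The law $P_e^{g_0}$ does not depend on $e$. By Markov's inequality, the expert therefore receives more than $20B/n$ tasks with probability at most $1/20+5\sqrt\kappa$.

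\emph{Conclusion.} Outside that event, $\sum_ta_t^2\le20g^2B/n+g_0^2B\le21\kappa d$. Given $e$ and $f$, the ratio $L_{e,f}/\prod_t(1+a_t^2)$ is a nonnegative martingale of mean one along the run. Hence
\[
\Pr(L_{e,f}>K)\le1/20+5\sqrt\kappa+\exp(21\kappa d)/K.
\]
In total the learner succeeds with probability at most $0.07+5\sqrt\kappa+2^{-3d/4}+\exp(21\kappa d)2^{-d/4}$. This is less than $2/3$ for small $\kappa$ and large $d$.
\end{proof}

For these crowds, the minimum in~\eqref{eq:Q} is attained at $k=1$ or $k=n$, and Theorem~\ref{thm:efficient} with $j,k\in\{1,n\}$ uses $\tilde O(Q+J)$ tasks and no more items. By Theorems~\ref{thm:lower} and~\ref{thm:pool}, this is optimal up to logarithmic factors, in the worst case over classes, among learners with $J\log(nU)\le2^{d/3}$.

For a concrete separation, take $n=d$, $g=1/2$, $g_0=0$ and $\epsilon=1/100$. Theorem~\ref{thm:main} uses $O(d)$ tasks, while a learner with at most $\exp(2^{d/4})$ items can need $\Omega(d^2)$. We have not determined the task complexity of a general crowd when the number of items is limited.

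\end{document}
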